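# Assignable Performance Tubes for Sampled-Data Spacecraft Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precisely-Assigned Performance (PAP) control confines the attitude error to one tube and the backstepping rate error to another, and leaves both widths to the designer. This paper asks which pairs of widths a digital controller can guarantee. We consider a fixed target, noise-free samples with period $T$, a zero-order hold, and a constant virtual gain $K$ with $0\le KT\le2$. The tubes are imposed at the sampling instants. For one linearized axis with unrestricted torque and disturbance slope at most $L$, we prove that the pairs assignable by deterministic causal controllers form an explicit convex polygonal region. For $K=0$, an attitude bound $C_1LT^3$ and a rate bound $C_2LT^2$ can be assigned together if and only if
$$C_1\ge0.5035\ldots,\qquad C_2\ge1.1736\ldots,\qquad 2C_1+C_2\ge2.3590\ldots$$
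A piecewise-affine controller attains any given point of the region after three periods. A closed-form law attains the smallest $C_1$ and keeps the attitude error below $0.526LT^3$ between samples. Finally, as $T\to0$, the same region decides assignability near the target for the nonlinear three-axis spacecraft, apart from its boundary.

## I. Introduction

Imaging and inspection missions specify attitude performance through hard error bounds, while the torque that must enforce them is updated only at discrete instants. Before tuning a controller, one should know whether any digital controller can meet the specification. This paper answers that question for tube-shaped specifications.

Prescribed Performance Control [1] keeps the error inside a designer-chosen envelope. The PAP scheme of Lei [2] replaces the envelope by a thin tube of half-width $\Delta_e$ around a Reference Performance Function (RPF). A second tube, of half-width $\Delta_h$, confines the deviation of the angular velocity from a virtual control. The design in [2] assumes a bounded disturbance derivative and is analyzed in continuous time, where both widths are free parameters. Its simulations update the torque every $0.1$ s. Sampled-data barrier and funnel methods [3], [4] give sufficient conditions for such implementations, but do not identify the widths that are impossible.

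Limits valid for all controllers have been studied in sliding-mode control. Seeber and Andritsch [5] found the exact worst-case accuracy for a first-order plant with a Lipschitz disturbance. The work closest to ours is that of Zapf, Andritsch, Fridman and Horn [6] on the double integrator. They achieve sampled position and rate bounds $C_1LT^3$ and $C_2LT^2$ with $(C_1,C_2)=(7/8,23/12)$, and prove that every controller has $C_1\ge7/24$ and $C_2\ge3/4$. Two difficulties separate these bounds:

1. *Accumulation of errors.* The sampled double integrator has a zero at $-1$ [7]. Correcting the next attitude sample as well as possible excites an undamped rate oscillation, which a one-step lower bound does not detect.
2. *Coupling of motion and information.* A disturbance that moves the state strongly also reveals itself. The worst disturbance balances displacement against concealment.

The general frameworks for such problems are target-tube reachability [8] and set-valued observers [9]. Nonlinear feedback is known to outperform linear feedback in some of them [10], so optimizing over linear controllers would not settle the question.

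*Motivation and Contribution Statement:* To our knowledge, the set of simultaneously assignable pairs $(\Delta_e,\Delta_h)$ has not been determined. For a fixed target, exact samples and a constant virtual gain with $0\le KT\le2$, the contributions are as follows.

1. For a linearized axis with unrestricted torque, four linear inequalities are necessary and sufficient for assigning both tubes at the sampling instants (Theorems 1 and 2). The case $K=0$ closes both gaps in [6] and shows that the two optimal constants cannot be attained together. Part of this region is inaccessible to linear controllers with a disturbance-independent entry time (Proposition 1).
2. For the same model, a closed-form law attains the optimal sampled attitude constant. It also locates the optimal continuous-time constant between $0.5035$ and $0.526$ (Theorem 3). The continuous-time bound in [6] is $17/12$.
3. The characterization is asymptotically exact, as $T\to0$, for the nonlinear spacecraft near its target, with any known inertia matrix (Theorem 4).

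*Notations:* $\|\cdot\|$ is the Euclidean norm, $\boldsymbol e_i$ is a coordinate vector, and $\boldsymbol a^\times$ is the cross-product matrix. For functions of $\tau\in[0,1]$, we write $\langle f,g\rangle=\int_0^1fg\,d\tau$ and $\|f\|_1=\int_0^1|f|\,d\tau$. The set of measurable functions with $|g|\le1$ is $\mathcal G$. An interval $I$ has length $|I|$ and midpoint $\operatorname{mid}I$. Finally, $[a\pm r]=[a-r,a+r]$ and $[a]_+=\max(a,0)$.

## II. Preliminaries

All optimal constants will be expressed through one function. Define
$$N=\tau(1-\tau),\qquad P=(1-\tau)(1-\tau/2),\qquad Q_\lambda=\tau-\lambda N,$$
and, for $c\in[0,2]$,
$$F_c(\lambda)=\|Q_\lambda+cP\|_1+\|Q_\lambda\|_1,\qquad \Phi(c)=\min_{\lambda\in\mathbb R}F_c(\lambda).$$
The minimum exists by coercivity. Since $F$ is jointly convex in $(c,\lambda)$, the function $\Phi$ is convex. The next lemma combines the usual duality of optimal recovery [11] with ordering properties that will allow extremal disturbances to be concatenated.

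**Lemma 1.** *We have $\Phi(0)=1/2$, attained at $\lambda_0=2$. For $c>0$, fix a minimizer $\lambda_c$. Then $\lambda_c>1$, and the following hold for every $c\in[0,2]$.*

*1) If $g,g'\in\mathcal G$ and $\langle N,g\rangle=\langle N,g'\rangle$, then*
$$c\langle P,g\rangle+\langle\tau,g-g'\rangle\le\Phi(c).\tag{1}$$

*2) There is such a pair $g_c,g_c'$ for which the numbers*
$$\pi_c=\langle P,g_c\rangle,\qquad w_c=\langle\tau,g_c-g_c'\rangle,\qquad \gamma_c=\langle1-\tau,g_c'-g_c\rangle$$
*satisfy $c\pi_c+w_c=\Phi(c)$ and $0\le\gamma_c\le w_c\le1/2$. Moreover, $w_c$ is nonincreasing in $c$.*

*Proof.* The left side of (1) equals $\langle Q_\lambda+cP,g\rangle-\langle Q_\lambda,g'\rangle$ for every $\lambda$, which proves 1).

The polynomials $Q_\lambda+cP$ and $Q_\lambda$ equal $1$ at $\tau=1$, so they have finitely many zeros. Hence
$$F_c'(\lambda)=-\langle N,\operatorname{sgn}(Q_\lambda+cP)+\operatorname{sgn}Q_\lambda\rangle.$$
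For $\lambda\le1$ both polynomials are positive on $(0,1)$, so $\lambda_c>1$. Since $Q_2=\tau(2\tau-1)$, we have $F_0'(2)=0$ and $\|Q_2\|_1=1/4$. Thus $\Phi(0)=1/2$.

Put $b=1-1/\lambda_c$ and
$$g_c=\operatorname{sgn}(Q_{\lambda_c}+cP),\qquad g_c'=-\operatorname{sgn}Q_{\lambda_c}=\operatorname{sgn}(b-\tau).$$
The equation $F_c'(\lambda_c)=0$ says that their $N$-moments agree, and equality holds in (1). Applying (1) with coefficient $0$ to this pair gives $w_c\le1/2$.

The function $b(1-\tau)-N=(1-\tau)(b-\tau)$ has the sign of $g_c'$. Pairing it with $g_c'-g_c$ gives $b\gamma_c\ge0$.

Since $Q_{\lambda_c}+cP$ is convex, $g_c=-1$ precisely on an interval $S$, and $\int_SN=\int_b^1N$. The function $N$ is concave and symmetric, so among intervals of a given length the end intervals have the least $N$-integral. Therefore $|S|\le1-b$, and $w_c-\gamma_c=2(1-b-|S|)\ge0$.

Finally, for $c<c'$, inequality (1) gives
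$$c(\pi_{c'}-\pi_c)\le w_c-w_{c'}\le c'(\pi_{c'}-\pi_c).$$
This forces $\pi_{c'}\ge\pi_c$, and then $w_c\ge w_{c'}$. ∎

For $\lambda\ge1$, direct integration gives $\langle P,1\rangle=5/12$ and
$$\langle Q_\lambda,1\rangle+\|Q_\lambda\|_1=\frac1\lambda-\frac1{3\lambda^2}.\tag{2}$$
Any real roots of $Q_\lambda+cP$ lie in $[0,1]$. Adding twice the area of its negative part yields
$$F_c(\lambda)=\frac{5c}{12}+\frac1\lambda-\frac1{3\lambda^2}+\frac{[(\lambda-1-c/2)^2-4c]_+^{3/2}}{3(\lambda+c/2)^2}.$$
Minimizing this convex function gives $\lambda_1\approx3.567$, $\lambda_2\approx4.863$ and
$$\Phi(1)\approx0.67368,\qquad\Phi(2)\approx1.02572,\qquad\Phi(1/4)\le F_{1/4}(2.4)<0.49.\tag{3}$$
We write
$$\kappa=\tfrac12\Phi(1)+\tfrac16=0.5035\ldots$$

## III. Problem Formulation

### A. System Modeling

For a fixed target, the error quaternion $(\boldsymbol q_{ev},q_{e0})$ and the angular velocity $\boldsymbol\omega$ obey
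$$\dot{\boldsymbol q}_{ev}=\boldsymbol F_e\boldsymbol\omega,\qquad \dot q_{e0}=-\tfrac12\boldsymbol q_{ev}^{\mathrm T}\boldsymbol\omega,\qquad \boldsymbol J\dot{\boldsymbol\omega}=-\boldsymbol\omega^\times\boldsymbol J\boldsymbol\omega+\boldsymbol u+\boldsymbol d,\tag{4}$$
where $\boldsymbol F_e=\frac12(q_{e0}\boldsymbol I_3+\boldsymbol q_{ev}^\times)$. The linearization at the target is
$$\dot{\boldsymbol q}_{ev}=\tfrac12\boldsymbol\omega,\qquad\boldsymbol J\dot{\boldsymbol\omega}=\boldsymbol u+\boldsymbol d.\tag{5}$$

**Assumption 1.** $\boldsymbol J$ is known, symmetric and positive definite.

**Assumption 2.** The admissible disturbances are the bounded functions that are Lipschitz with a known constant $\xi_d>0$.

**Assumption 3.** The state is measured exactly at the times $kT$, and $\boldsymbol u$ is constant on each $[kT,(k+1)T)$. A *controller* is any deterministic rule that selects this constant from the samples with indices $0,\dots,k$.

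### B. Sampled Tube Constraints

After the assigned settling time, the RPF of [2] is zero. We take the virtual control $\boldsymbol\omega_v=-K\boldsymbol F_e^{-1}\boldsymbol q_{ev}$, with a constant $K$ in place of the state-dependent gain of [2]. The rate error is then
$$\boldsymbol z_2=\boldsymbol\omega-\boldsymbol\omega_v=\boldsymbol\omega+2K\boldsymbol q_{ev}/q_{e0}.$$
Both tubes are imposed componentwise:
$$|q_{evi}(kT)|\le\Delta_{ei},\qquad|z_{2i}(kT)|\le\Delta_{hi},\qquad i=1,2,3.\tag{6}$$
We parameterize the widths and the gain by
$$\Delta_{ei}=C_{1i}L_iT^3,\quad\Delta_{hi}=2C_{2i}L_iT^2,\quad L_i=\tfrac12\xi_d\|\boldsymbol J^{-1}\boldsymbol e_i\|,\quad\mu=KT\in[0,2].\tag{7}$$

Fix an axis $i$, measure time in units of $T$, and set
$$x=\frac{q_{evi}}{L_iT^3},\qquad v=\frac{\omega_i}{2L_iT^2},\qquad u=\frac{(\boldsymbol J^{-1}\boldsymbol u)_i}{2L_iT},\qquad d=\frac{(\boldsymbol J^{-1}\boldsymbol d)_i}{2L_iT}.$$
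Then (5) becomes the *axis model*
$$\dot x=v,\qquad\dot v=u_k+d\ \text{ on }[k,k+1),\qquad|\dot d|\le1,\tag{8}$$
with $d$ bounded and $u_k$ unrestricted. Writing $x_k=x(k)$ and $v_k=v(k)$, the linearized constraints are
$$|x_k|\le C_1,\qquad|v_k+\mu x_k|\le C_2.\tag{9}$$

### C. Control Objective

A pair $(C_1,C_2)$ is *assignable* if some controller for (8) satisfies (9) for all sufficiently large $k$, from every initial state and under every admissible disturbance. The objective is to find all assignable pairs, to construct controllers attaining them, and to transfer the result to (4).

## IV. Optimal Tube Assignment Scheme

### A. Main Structure and Logic

An observer confines the current disturbance to an interval, and the two tubes define another interval. The controller translates the first into the second. It must also keep the result near zero, so that the translation remains possible at the next sample.

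Define
$$y_k=x_k+\tfrac12v_k,\qquad p_k=u_k+x_k+\tfrac32v_k,\qquad a_k=p_k+d(k).$$
Choosing $u_k$ is equivalent to choosing $p_k$. The coordinate $y_k$ and the deadbeat term $x_k+\frac32v_k$ also appear in [6]. With $g_k(\tau)=\dot d(k+\tau)$, integration of (8) gives
$$\begin{aligned}x_{k+1}&=\tfrac12(a_k+y_k)+\langle\tfrac12(1-\tau)^2,g_k\rangle,\\ v_{k+1}&=a_k-y_k+\langle1-\tau,g_k\rangle,\\ y_{k+1}&=a_k+\langle P,g_k\rangle.\end{aligned}\tag{10}$$
Given the past, the sample at $k+1$ determines, and is determined by, the two moments
$$\begin{aligned}\bar d_k&=\int_0^1d(k+\tau)\,d\tau=d(k)+\langle1-\tau,g_k\rangle=v_{k+1}-v_k-u_k,\\ m_k&=\int_0^1(2\tau-1)d(k+\tau)\,d\tau=\langle N,g_k\rangle=v_k+v_{k+1}-2(x_{k+1}-x_k).\end{aligned}\tag{11}$$
Moreover,
$$d(k+1)=\bar d_k+\langle\tau,g_k\rangle.\tag{12}$$

### B. Assignability Condition

Put
$$\sigma=\frac{2-\mu}{2+\mu}\in[0,1],\qquad A_1=2C_1-\frac13,\qquad A_2=\frac{C_2-1/2-\mu/6}{1+\mu/2}.$$
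By (10), the constraints (9) hold at $k+1$ for every $g_k\in\mathcal G$ if and only if
$$|a_k+y_k|\le A_1,\qquad|a_k-\sigma y_k|\le A_2.\tag{13}$$
Indeed, the kernels in (10) are nonnegative, so the worst cases are $g_k\equiv\pm1$. Define
$$E=\frac{A_1+A_2-\Phi(1+\sigma)}{1+\sigma}.$$
The *assignability condition* is
$$\boxed{A_1\ge\Phi(1),\qquad A_2\ge\tfrac14,\qquad E\ge\tfrac14,\qquad A_2+(1-\sigma)E\ge\Phi(\sigma).}\tag{14}$$
Let $\mathcal R_\mu$ be the closed convex polygonal set of pairs $(C_1,C_2)$ satisfying (14).

### C. Tube-Assigning Controller

*1) Disturbance observer design.* For $k\ge2$, let $\hat d_{c,k}=\bar d_{k-1}+\lambda_cm_{k-1}$ and
$$I_k=\bigcap_{c\in\{0,\sigma,1,1+\sigma\}}\Big(\big[\hat d_{c,k}\pm\|Q_{\lambda_c}\|_1\big]\cap\big[\hat d_{c,k}-cy_k\pm(\|Q_{\lambda_c}+cP\|_1+cE)\big]\Big).\tag{15}$$

*2) Design of the control law.* Let
$$\mathcal A_k=[0\pm E]\cap[-y_k\pm A_1]\cap[\sigma y_k\pm A_2].$$
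The controller is
$$u_0=0,\qquad p_1=-\bar d_0-2m_0,\qquad p_k=\operatorname{mid}\mathcal A_k-\operatorname{mid}I_k\quad(k\ge2).\tag{16}$$
It is piecewise affine and stores only the previous sample and input.

*3) A closed-form law for the narrowest attitude tube.* Take $u_0=0$ and, for $k\ge1$,
$$u_k=-x_k-\tfrac32v_k-\bar d_{k-1}-\beta_k-\beta_k^2\operatorname{sgn}y_k,\qquad\beta_k=\sin\!\big(\tfrac13\arcsin(6m_{k-1})\big),\tag{17}$$
with $\operatorname{sgn}0=1$. This is well defined because $|m_{k-1}|\le\|N\|_1=1/6$.

**Remark 1.** The linear law $p_k=-\bar d_{k-1}-\lambda m_{k-1}$ gives $a_k=\langle Q_\lambda,g_{k-1}\rangle$, and hence $|x_k|\le\frac12F_1(\lambda)+\frac16$ for $k\ge3$. For $\lambda=0$, this is the steady-state law of [6], with its constant $7/8$. For $\lambda=\lambda_1$, the constant is $\kappa$, and the law needs no knowledge of the slope bound.

## V. Stability and Optimality Analysis

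We first show that (14) is sufficient and necessary. We then treat intersample behavior, the nonlinear spacecraft, and linear controllers.

### A. Attractivity and Invariance of the Tubes

**Theorem 1.** *Let $\mu\in[0,2]$ and $(C_1,C_2)\in\mathcal R_\mu$. For the axis model (8), the controller (16) is well defined and satisfies (9) for all $k\ge3$, from every initial state and under every admissible disturbance.*

*Proof.* By (12), $a_1=\langle Q_2,g_0\rangle$, so $|a_1|\le1/4\le E$. Suppose that $|a_{k-1}|\le E$ for some $k\ge2$. Equations (10)–(12) give
$$d(k)-\hat d_{c,k}=\langle Q_{\lambda_c},g_{k-1}\rangle,\qquad d(k)-\hat d_{c,k}+cy_k=\langle Q_{\lambda_c}+cP,g_{k-1}\rangle+ca_{k-1}.$$
Hence $d(k)\in I_k$. For each $c$, the two intervals in (15) have centers $c|y_k|$ apart and radii adding up to $\Phi(c)+cE$. Therefore
$$|I_k|\le\Phi(c)+c(E-|y_k|).$$
Taking $c=0,1,\sigma,1+\sigma$ in turn and using (14), we obtain
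$$\begin{aligned}|I_k|&\le\tfrac12\le2\min(E,A_1,A_2),&|I_k|&\le E+A_1-|y_k|,\\ |I_k|&\le E+A_2-\sigma|y_k|,&|I_k|&\le A_1+A_2-(1+\sigma)|y_k|.\end{aligned}$$
The least of these four right sides equals the smallest upper endpoint minus the largest lower endpoint of the three intervals defining $\mathcal A_k$. Thus $\mathcal A_k$ is nonempty and $|\mathcal A_k|\ge|I_k|$.

It follows that $a_k\in p_k+I_k\subset\mathcal A_k$. This gives $|a_k|\le E$, which continues the induction. It also gives (13), and hence (9) at $k+1$. ∎

### B. Necessity of the Assignability Condition

**Theorem 2.** *Let $\mu\in[0,2]$ and $(C_1,C_2)\notin\mathcal R_\mu$. There is an integer $n_0=n_0(C_1,C_2,\mu)$ such that, for every controller and every initial state of (8):*

*1) some admissible disturbance with $d(0)=0$ violates (9) at one of the samples $1,\dots,n_0$;*

*2) some admissible disturbance violates (9) at infinitely many samples.*

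*Consequently, the assignable pairs are exactly those in $\mathcal R_\mu$.*

*Proof.* Suppose that 1) fails. Then for every $n\ge1$ there are a controller and an initial state such that (9) holds at the samples $1,\dots,2n+2$ for all admissible $d$ with $d(0)=0$. We derive (14). Put $\vartheta=n/(n+2)$.

*Step 1: Indistinguishable disturbances.* A *bundle* at time $k$ is a family of 1-Lipschitz disturbances on $[0,k]$ that start at $0$, produce the same samples up to $k$, and have final values filling a closed interval. All members receive the same $p_k$, so their values of $a_k$ fill an interval $[\alpha,\alpha+w]$. Call $w$ the *width* of the bundle and $B=\max(-\alpha,\alpha+w)$ its *offset*.

If $k\le2n+1$, every member satisfies (13). For $y_k\ge0$, this gives $\alpha+w\le A_1-y_k$ and $\alpha\ge\sigma y_k-A_2$. The case $y_k<0$ is symmetric. Hence
$$B\ge|y_k|+w-A_1,\qquad B\ge\sigma|y_k|+w-A_2,\qquad(1+\sigma)|y_k|+w\le A_1+A_2.\tag{18}$$
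From (13) and the identity $(1+\sigma)a_k=\sigma(a_k+y_k)+(a_k-\sigma y_k)$, we also get
$$w\le2A_2,\qquad w/2\le B\le A_1+A_2.\tag{19}$$

*Step 2: An initial bundle.* As in [6], we gradually build up a sawtooth that the samples cannot detect. Let
$$V(\tau)=|\tau-\tfrac12|-\tfrac14,\qquad\chi(\tau)=\tfrac14(10\tau^3-12\tau^2+3\tau).$$
Both functions are orthogonal to $1$ and $\tau$. Also $V(0)=V(1)=\chi(1)=1/4$, $\chi(0)=0$ and $|\chi'|\le9/4$. Therefore
$$\psi(j+\tau)=\frac{jV(\tau)+\chi(\tau)}{n+2},\qquad j=0,\dots,n-1,$$
is continuous and 1-Lipschitz, and its moments (11) vanish on every period. The family $\{s\psi:|s|\le1\}$ is a bundle at time $n$ of width $\vartheta/2$. By (19),
$$A_2\ge\vartheta/4,\qquad B_0\ge\vartheta/4,\tag{20}$$
where $B_0$ is its offset.

*Step 3: Extending a bundle.* Consider a bundle at time $k$ with offset $B$ and width at least $\vartheta\gamma_c$. Suppose that $B=\alpha+w$. In the other case, reverse all signs below.

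For each $s\in[0,1]$, take a member with $a_k=B-s\vartheta\gamma_c$. Continue it over one period with slope $\vartheta((1-s)g_c+sg_c')$, using the extremal pair of Lemma 1. By the definition of $\gamma_c$ and the equality of the $N$-moments, both moments (11) are independent of $s$. By (12) and (10), we obtain a bundle at time $k+1$ of width $\vartheta w_c$, with $|y_{k+1}|\ge B+\vartheta\pi_c$. Thus
$$c|y_{k+1}|+\vartheta w_c\ge cB+\vartheta\Phi(c).\tag{21}$$
We call this a *$c$-move*. By Lemma 1, any move can follow Step 2. A $c'$-move can follow a $c$-move whenever $c'\ge c$, because $\gamma_{c'}\le w_{c'}\le w_c$.

*Step 4: The attitude inequality.* Apply $n$ successive $1$-moves to the initial bundle, and let $B_j$ be the offset after $j$ moves. By (18) and (21),
$$B_{j+1}\ge B_j+\vartheta\Phi(1)-A_1.$$
Summing and using (19) gives
$$\vartheta\Phi(1)-A_1\le(A_1+A_2)/n.\tag{22}$$

*Step 5: The coupled inequalities.* Apply instead $n$ successive $\sigma$-moves, again with offsets $B_j$. After any number $j\le n$ of these moves, a $(1+\sigma)$-move is also possible. The last inequality of (18), together with (21), therefore gives
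$$B_j\le E_\vartheta:=\frac{A_1+A_2-\vartheta\Phi(1+\sigma)}{1+\sigma},\qquad j=0,\dots,n.\tag{23}$$
Along the $\sigma$-moves, the second inequality of (18) gives
$$B_{j+1}-B_j\ge\vartheta\Phi(\sigma)-A_2-(1-\sigma)B_j\ge\vartheta\Phi(\sigma)-A_2-(1-\sigma)E_\vartheta.$$
Summing yields
$$\vartheta\Phi(\sigma)-A_2-(1-\sigma)E_\vartheta\le(A_1+A_2)/n.\tag{24}$$
By (20) and (23), we also have $A_2\ge\vartheta/4$ and $E_\vartheta\ge\vartheta/4$. Letting $n\to\infty$ in these two inequalities and in (22) and (24) gives (14). This contradiction proves 1).

*Step 6: Repetition.* After a violation, return $d$ to zero with unit slope and wait for the next sample. The controller with this past fixed is again a controller, so 1) applies again. Repeating produces one disturbance with $|d|\le n_0$ and infinitely many violations. This proves 2), and Theorem 1 gives the final assertion. ∎

**Remark 2.** The law $p_k=-y_k-\bar d_{k-1}-2m_{k-1}$ gives $|x_{k+1}|\le7/24$, which is the lower bound of [6]. By Theorem 2, it keeps no rate tube at all. Requiring a rate tube of any finite width raises the optimal attitude constant from $7/24$ to $\kappa$.

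### C. Intersample Behavior

**Theorem 3.** *For (8) under the law (17), every initial state and admissible disturbance give*
$$|x_k|\le\kappa\quad(k\ge3),\qquad|x(t)|<0.526,\quad|v(t)|\le\tfrac{17}{12}\quad(t\ge3).$$
*Conversely, if a controller ensures $|x(t)|\le C$ for all large $t$ under every admissible disturbance, then $C\ge\kappa$.*

*Proof.* For $\theta\in[0,1]$, integration of (8) gives
$$x(k+\theta)=(1-\theta)^2x_k+2\theta(1-\theta)y_k+\tfrac12\theta^2(a_k+y_k)+r,\qquad|r|\le\theta^3/6.\tag{25}$$
If $|x|\le C$ on a period, the quadratic part of (25) is bounded there by $C+1/6$. Its initial slope $v_k$ is then bounded by $8(C+1/6)$, by Markov's inequality. Theorem 2 now gives the converse.

*1) Sampled bounds.* Fix $k\ge1$ with $y_k\ge0$, the other case being symmetric. Write $g=g_{k-1}$, $b=\frac12+\beta_k$ and $g'=\operatorname{sgn}(b-\tau)$. The triple-angle formula gives
$$\langle N,g'\rangle=(3\beta_k-4\beta_k^3)/6=m_{k-1}.$$
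Also $\langle\tau,g'\rangle=\beta_k+\beta_k^2-\frac14$. By (12) and (17),
$$a_k=-\tfrac14+\langle\tau,g-g'\rangle.\tag{26}$$
The function $(1-b)\tau-N=\tau(\tau-b)$ has the sign of $-g'$, so $\langle\tau,g-g'\rangle\ge0$ when $b<1$. When $b=1$, we have $g=g'$ almost everywhere. Together with (1) for $c=0$, this shows that $|a_k|\le1/4$ for all $k\ge1$.

For $k\ge2$, combining (26), (10) and (1) gives
$$-\tfrac14\le a_k+cy_k\le\Phi(c)+\tfrac c4-\tfrac14,\qquad c\in[0,1].\tag{27}$$
With $c=1$, this gives $|x_{k+1}|\le\kappa$. Also $|y_k|\le\frac14+\frac5{12}$, so $|a_k-y_k|\le11/12$ and $|v_{k+1}|\le17/12$. For $k\ge3$, the rate bound extends to the whole period, because $v(k+\theta)$ differs from $(1-\theta)v_k+\theta(a_k-y_k)$ by at most $\theta^2/2$.

By (3) and the convexity of $\Phi$ on $[0,\frac14]$ and $[\frac14,1]$, inequality (27) and its mirror image imply
$$|a_k+cy_k|\le\tfrac14+\max(0.21c,\ 0.5c-0.0725),\qquad k\ge2,\ c\in[0,1].\tag{28}$$

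*2) Attitude between samples.* By symmetry, it suffices to bound $x(k+\theta)$ from above for $k\ge3$ and $0<\theta\le1$. If $y_k\le0$, then (25) is at most a convex combination of $x_k$, $y_k$ and $\frac12(a_k+y_k)+\frac16$. Each of these is at most $\kappa$.

Suppose that $y_k>0$, and put
$$\eta=2\theta-\tfrac32\theta^2,\qquad D=\tfrac12+\theta-\theta^2,\qquad c=\frac{(1-\theta)^2}{2D}\in[0,1],\qquad\lambda=\frac7{2\theta}.$$
Equation (26) gives $a_k\le-\frac14+\langle Q_\lambda,g\rangle+\|Q_\lambda\|_1$. Substituting this and (10) into (25), we find
$$x(k+\theta)\le D(a_{k-1}+cy_{k-1})+\langle W,g\rangle+\tfrac12\theta^2\big(\|Q_\lambda\|_1-\tfrac14\big)+\tfrac16\theta^3,$$
where
$$\begin{aligned}W&=\tfrac12(1-\theta)^2(1-\tau)^2+\eta P+\tfrac12\theta^2Q_\lambda\\&=D(1-\tau)^2+\tfrac12\theta^2\tau^2-\tfrac14(3\theta+\theta^2)N\ \ge\ \tfrac12(1-\tau-\theta\tau)^2.\end{aligned}$$
Hence $\langle W,g\rangle\le\langle W,1\rangle$. By (2), $\langle Q_\lambda,1\rangle+\|Q_\lambda\|_1\le2\theta/7$. Using (28), we obtain
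$$x(k+\theta)\le\frac7{24}+\frac{3\theta}4-\frac{5\theta^2}6+\frac{13\theta^3}{42}+\max\Big(0.105(1-\theta)^2,\ \tfrac14(1-\theta)^2-0.0725D\Big).$$
The right side is the larger of two cubics. Their maxima on $[0,1]$ are $0.5253\ldots$, at $\theta\approx0.601$, and $0.5230\ldots$, at $\theta\approx0.216$. ∎

### D. The Nonlinear Three-Axis Spacecraft

An arbitrary controller can exploit arbitrarily small differences between samples. Approximate agreement of (4) and (5) is therefore not enough to transfer Theorem 2. The following lemma, proved in the Appendix, provides exact agreement.

**Lemma 2.** *For every $M>0$ there are $M',T_0>0$ with the following property. Let $T\le T_0$, and let (4) and (5) start from the same state with $q_{e0}>0$, $\|\boldsymbol q_{ev}\|\le MT^2$ and $\|\boldsymbol\omega\|\le MT$. Apply to both the same continuous forcing, with $\|\boldsymbol u+\boldsymbol d\|\le M$ on $[0,T]$. Then the two states at time $T$ can be made equal by adding a correction to the disturbance of either chosen model. The correction vanishes at $0$ and $T$ and has slope at most $M'T$.*

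**Theorem 4.** *Consider (4) under Assumptions 1–3, with widths and gain given by (7). Fix $\mu\in[0,2]$, $M>0$ and three pairs $(C_{1i},C_{2i})$ of positive numbers. For all sufficiently small $T$, the following hold.*

*1) If all three pairs are interior to $\mathcal R_\mu$, some controller satisfies (6) for all $k\ge3$ whenever $q_{e0}(0)>0$, $\|\boldsymbol q_{ev}(0)\|\le MT^2$, $\|\boldsymbol\omega(0)\|\le MT$ and $\sup\|\boldsymbol d\|\le M$. Its torque is bounded independently of $T$.*

*2) If some pair lies outside $\mathcal R_\mu$, then for every controller with $\|\boldsymbol u\|\le M$ and every initial state, some admissible disturbance violates (6) at infinitely many samples.*

*Proof.* Inside the attitude tubes, $\boldsymbol q_{ev}=O(T^3)$. With $q_{e0}>0$, this gives
$$\boldsymbol z_2=\boldsymbol\omega+2K\boldsymbol q_{ev}+O(T^8).\tag{29}$$

1) Choose $\epsilon>0$ such that each pair divided by $1+2\epsilon$ lies in $\mathcal R_\mu$. On each axis, run (16) for this reduced pair, normalized with the slope bound $(1+\epsilon)\xi_d$.

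Consider first the model (5). The normalized initial data are $O(1/T)$. The proof of Theorem 1 gives $|a_k|\le E$ for $k\ge1$. By (10), the normalized states are $O(1/T)$ for $k\le2$ and $O(1)$ afterwards. Since $u_k+d(k)=a_k-x_k-\frac32v_k$, the hypotheses of Lemma 2 hold on every period, with one constant independent of $k$ and $T$.

By induction and Lemma 2, the samples of (4) equal those of (5) under a corrected disturbance. For small $T$, its slope is at most $\xi_d+M'T\le(1+\epsilon)\xi_d$. Theorem 1 gives the linearized constraints with the widths multiplied by $(1+\epsilon)/(1+2\epsilon)$, and this margin absorbs the error in (29). The torque bound follows from the bounds on $\boldsymbol u+\boldsymbol d$ and $\boldsymbol d$.

2) Choose $i$ and $\epsilon>0$ such that $(1+2\epsilon)(C_{1i},C_{2i})\notin\mathcal R_\mu$, and let $n_0$ be the corresponding integer from Theorem 2. Start from a sample at which $\boldsymbol d=\boldsymbol0$. We show that a violation can be forced there or within $n_0$ periods.

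We may assume that (6) holds at the starting sample. By the quaternion sign symmetry, we may also assume that $q_{e0}>0$. Run (5) from this state with the same controller, extended arbitrarily to histories on which it is undefined. Restrict the disturbance to the direction $\boldsymbol J^{-1}\boldsymbol e_i$ and to slopes at most $\xi_d/(1+\epsilon)$.

The samples of all three axes then depend on the disturbance only through the moments (11) of axis $i$. The controller therefore induces a causal controller for that axis alone. By Theorem 2, some such disturbance violates its linearized constraints within $n_0$ periods, even with the widths multiplied by $(1+2\epsilon)/(1+\epsilon)$.

As long as (6) holds, we have $\boldsymbol q_{ev}=O(T^3)$, $\boldsymbol\omega=O(T^2)$ and $\|\boldsymbol u+\boldsymbol d\|\le M+n_0\xi_dT$. Lemma 2 then makes (4) reproduce the next sample of (5). For small $T$, the corrected slope is at most $\xi_d$. Thus (4) either violates (6) earlier or reproduces the linear violation. In the latter case it violates (6) by (29). Returning $\boldsymbol d$ to zero and repeating, as in Step 6 above, completes the proof. ∎

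### E. Discussion of Controller Selection

Remark 1 shows that a linear law attains $C_1=\kappa$. Linear laws do not, however, attain the whole region.

**Proposition 1.** *Let $\mu=0$, and let $u_k$ be a linear function of the samples up to $k$, with coefficients that may depend on $k$. Suppose that (8), started from zero, satisfies (9) from some fixed sample on, for all admissible disturbances. Then*
$$2C_1+C_2\ge\tfrac56+\tfrac45+\tfrac{62}{81}=2.3987\ldots$$

*Proof.* The quantity $p_k$ is linear in the past moments (11). For a fixed disturbance on $[0,k-1]$, it follows that $a_k$ equals a constant plus $\langle R_k,g_{k-1}\rangle$. Here $R_k=Q_\lambda+r(1-\tau)$, with $\lambda$ and $r$ depending only on $k$. Put
$$\Lambda_k=\sup_d|a_k|,\qquad S_k=\|R_k+P\|_1+\|R_k-P\|_1.$$
Take two continuations of a common past, one maximizing $a_k+y_k$ and one minimizing $a_k-y_k$. Subtracting, and using (10) and (13), gives
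$$S_k+2\Lambda_{k-1}\le A_1+A_2\quad\text{for all large }k.\tag{30}$$

Next, let $d$ be the periodic extension of $\pm V$ up to time $k-1$. All earlier moments vanish, so $a_k=\pm r/4+\langle R_k,g_{k-1}\rangle$. Hence $\Lambda_k\ge|r|/4+\|R_k\|_1$.

Let $s=\operatorname{sgn}(\tau-\frac23)$, and let $s'$ equal $-7/10$ for $\tau<2/3$ and $1$ otherwise. The function $\Sigma=1+s+2s'$ satisfies
$$\langle N,\Sigma\rangle=0,\qquad\langle\tau,\Sigma\rangle=\tfrac45,\qquad\langle1-\tau,\Sigma\rangle=-\tfrac25.$$
Pairing $R_k+P$, $R_k-P$ and $R_k$ with $1$, $s$ and $s'$, respectively, gives
$$S_k+2\Lambda_k\ge\langle R_k,\Sigma\rangle+\langle P,1-s\rangle+\tfrac12|r|\ge\tfrac45+\tfrac{62}{81}.$$
Averaging (30) over a growing range of $k$ yields $A_1+A_2\ge\frac45+\frac{62}{81}$. Since $A_1+A_2=2C_1+C_2-\frac56$, the claim follows. ∎

## VI. Numerical Evaluation and Analysis

This section evaluates the preceding formulas. It involves no simulation.

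### A. The Assignable Region

For $\mu=0$, condition (14) reads
$$C_1\ge\kappa,\qquad C_2\ge\Phi(1)+\tfrac12=1.1736\ldots,\qquad2C_1+C_2\ge\Phi(2)+\tfrac43=2.3590\ldots$$
The two corners are approximately $(0.5035,1.3520)$ and $(0.5927,1.1737)$. By Proposition 1, the whole edge between them is out of reach of the linear controllers considered there. The table compares the optimal constants for the axis model with the earlier bounds.

| Optimal constant | Bounds from [6] | This paper |
|---|---|---|
| Sampled attitude, with some finite rate tube | $[0.2916,\ 0.875]$ | $0.5035\ldots$ |
| Sampled rate, with some finite attitude tube | $[0.75,\ 1.9167]$ | $1.1736\ldots$ |
| Continuous-time attitude | $[0.2916,\ 1.4167]$ | $[0.5035,\ 0.526]$ |

For $\mu=2$, condition (14) reduces to $C_1\ge\kappa$ and $C_2\ge4/3$. At the gain $K=2/T$, both tubes can therefore have their smallest widths at once.

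### B. Spacecraft Example

For the inertia matrix used in [2], the largest value of $\|\boldsymbol J^{-1}\boldsymbol e_i\|$ is about $0.569\ (\mathrm{kg\,m^2})^{-1}$, on the third axis. The slope of the nominal disturbance used there is below $\xi_d=2.5\times10^{-5}\ \mathrm{N\,m/s}$, which gives $L_3\approx7.11\times10^{-6}\ \mathrm{s^{-3}}$.

Consider the linearized fixed-target model with $K=0$. At $T=0.1$ s, the first corner corresponds to $\Delta_{e3}\approx3.6\times10^{-9}$ and $\Delta_{h3}\approx1.9\times10^{-7}$ rad/s. Componentwise widths of $10^{-5}$, the value chosen for both tubes in [2], remain assignable up to $T\approx0.77$ s. The rate tube sets this limit.

## VII. Conclusions

This paper determined which pairs of attitude and rate tubes can be assigned at the sampling instants, for a linearized axis with exact measurements, unrestricted held torque, a Lipschitz disturbance and $0\le KT\le2$. The answer is the polygonal region (14). A piecewise-affine controller attains each of its points after three periods, and no deterministic causal controller attains any other point. Apart from its boundary, the same region governs the nonlinear spacecraft near a fixed target as $T\to0$. The optimal continuous-time attitude constant of the axis model has been located to within $4.5\%$. Its exact value, and the effects of measurement noise and moving targets, are not determined here.

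## Appendix: Proof of Lemma 2

The Gram matrix of $1$ and $1-\tau$ with weight $N$ is nonsingular. Hence there are cubics $\psi_1,\psi_2$, vanishing at $0$ and $1$, such that
$$\langle1-\tau,\psi_1\rangle=2,\qquad\langle1,\psi_1\rangle=0,\qquad\langle1-\tau,\psi_2\rangle=0,\qquad\langle1,\psi_2\rangle=1.$$
For $\boldsymbol\zeta=(\boldsymbol\zeta_1,\boldsymbol\zeta_2)\in\mathbb R^6$, define
$$\boldsymbol\varepsilon_{\boldsymbol\zeta}(t)=T^2\boldsymbol J\big(\psi_1(t/T)\boldsymbol\zeta_1+\psi_2(t/T)\boldsymbol\zeta_2\big).$$
Adding $\boldsymbol\varepsilon_{\boldsymbol\zeta}$ to the disturbance shifts the final state $(\boldsymbol q_{ev},\boldsymbol\omega)$ of (5) by exactly $(T^4\boldsymbol\zeta_1,T^3\boldsymbol\zeta_2)$.

Suppose that $\|\boldsymbol\varepsilon_{\boldsymbol\zeta}\|\le1$, and add it to the disturbance of both models. The gyroscopic term is orthogonal to $\boldsymbol J\boldsymbol\omega$, so $\|\boldsymbol J\boldsymbol\omega\|$ grows at rate at most $M+1$ in (4). Thus $\boldsymbol\omega=O(T)$ and $\boldsymbol q_{ev}=O(T^2)$ throughout the period, and $q_{e0}$ stays positive for small $T$. Consequently,
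$$\boldsymbol\omega^\times\boldsymbol J\boldsymbol\omega=O(T^2),\qquad(\boldsymbol F_e-\tfrac12\boldsymbol I_3)\boldsymbol\omega=O(T^3).$$
After integration, the final state of (4) minus that of (5) has the form $(T^4\boldsymbol r_1(\boldsymbol\zeta),T^3\boldsymbol r_2(\boldsymbol\zeta))$. The map $\boldsymbol r=(\boldsymbol r_1,\boldsymbol r_2)$ is continuous, and $\|\boldsymbol r\|\le R$ for a constant $R$ depending only on $M$ and $\boldsymbol J$.

For small $T$, the condition $\|\boldsymbol\varepsilon_{\boldsymbol\zeta}\|\le1$ holds on the whole ball $\|\boldsymbol\zeta\|\le R$. To correct the linear model, take $\boldsymbol\zeta=\boldsymbol r(\boldsymbol0)$. To correct the nonlinear model, take a solution of $\boldsymbol\zeta=-\boldsymbol r(\boldsymbol\zeta)$ in this ball, which exists by Brouwer's theorem. In both cases the correction vanishes at the endpoints and has slope $O(T)$. ∎
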